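# Initial Jump and Sliding Time of a Bank of Sliding Mode Observers Under Fast Least-Squares Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fault reconstruction scheme of Shakarami, Esfandiari, Suratgar and Talebi, in which a bank of sliding mode observers is combined by recursive least squares with initial covariance $\mu I$. For noise-free measurements and a Lipschitz fault, we analyze the limit $\mu\to\infty$. In the cases below, the estimation error makes an initial jump, which we compute and which in general does not end at zero. If a certain projection of the initial error lies inside the sliding patch, that projection is the jump, and sliding starts within time $O(\mu^{-1/2})$. Outside the patch, the answer depends on the number of outputs. With several outputs and a coupling matrix of full row rank, the jump generically ends strictly inside the patch, and sliding starts at a time of order $\mu^{-1/3}$. For an observable single-output plant of order $n$ with a constant fault, the error generically undergoes $m$ successive projections and ends on the boundary of the patch. Sliding then starts at a time asymptotic to $c\mu^{-1/(2m)}$ with $c$ explicit, and every $m=2,\dots,n$ occurs. Smooth faults are also treated.

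## I. Introduction

A fault estimate is useful only after its transient has died out. A sliding mode observer (SMO) [2], [3] has two transients. The output error must first reach the sliding surface, and the error in the unmeasured states must then decay along it. Sliding can be maintained only on a part of the surface, called the sliding patch [6].

One way to shorten transients is to run several estimators and adapt a combination of them. In [4], this idea is developed for adaptive control. In [5], it is applied to high-gain observers, with weights given by recursive least squares (RLS). In [1], it is applied to SMOs that share one discontinuous injection. There the error is shown to converge, sliding is shown to occur in finite time, and a large initial covariance $\mu$ is recommended on the basis of upper bounds. Those bounds contain a term independent of $\mu$. They also use a lower bound on the observability Gramian, which degenerates as $t\to0$. Thus they do not describe the initial interval on which the weights move.

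We ask what state an infinitely fast bank delivers, and when it starts to slide. The difficulty is that the RLS law and the injection are driven by the same output error. The former learns only while this error is nonzero, and the latter works to remove it. To our knowledge, the outcome of this competition has not been determined. The contributions are as follows.

I) Inside the patch, the jump is a single projection and the sliding time is $O(\mu^{-1/2})$ (Theorem 1).

II) Outside the patch, under rank and commutation conditions, the jump is given by a differential inclusion that does not contain $\mu$. With several outputs and full row rank, the unit vector generically rotates, and this stops the adaptation at a time of order $\mu^{-1/3}$ (Theorem 2).

III) With one output no rotation is possible. For an observable plant, a smooth fault and nondegenerate data, we obtain a cascade of projections, its stopping rule, and the exact asymptotics of the sliding time (Theorem 3).

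IV) The limiting fault estimate is derived. When the coupling matrix is invertible, smoothing the injection is shown to change the jump (Theorem 4).

Some ingredients are classical. The batch form of RLS is standard, and Legendre polynomials appear in expanding-memory filters [7]. Jump rules based on the signs of successive derivatives occur in complementarity systems [8] and higher order sweeping processes [9]. There the rule is part of the model, whereas here it is derived as a singular limit.

Section II recalls the scheme, Section III contains the results, Section IV gives examples, and Section V concludes.

## II. Sliding Mode Observers

Consider
$$\dot x=Ax+Bu+D\xi,\qquad y=Cx,$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $n>p$. As in [1], [2], $CD$ has full column rank, the invariant zeros are stable, and the coordinates $x=(x_I,y)$ and gain $G_l$ are chosen so that
$$C=\begin{bmatrix}0&I\end{bmatrix},\quad D=\begin{bmatrix}0\\D_2\end{bmatrix},\quad A_0=A-G_lC=\begin{bmatrix}A_{11}&0\\H&A_{22}\end{bmatrix},$$
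with $A_{11}$ and $A_{22}$ Hurwitz. We call $H$ the coupling matrix.

Let $\operatorname{Sgn}(z)=z/\|z\|$ for $z\ne0$, and let $\operatorname{Sgn}(0)$ be the closed unit ball. The scheme of [1] is
$$\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+Bu-G_l(C\hat x_i-y)-\kappa C^Tv,\qquad i=1,\dots,N,\\
\hat x_o&=\hat x_N+E\alpha,\qquad z=C\hat x_o-y,\qquad v\in\operatorname{Sgn}(Pz),\\
\dot\alpha&=-RE^TC^Tz,\qquad \dot R=-RE^TC^TCER,\qquad R(0)=\mu I.
\end{aligned}$$
Here $E$ has columns $\hat x_i-\hat x_N$ for $i<N$, $P\succ0$, and $\kappa=\rho\|D_2\|$ with $\rho>\sup\|\xi\|$.

Throughout, $f=D_2\xi$ is a Lipschitz function of time, so that $\|f\|<\kappa$. As in [1], $\Sigma=E(0)E(0)^T$ is invertible. The fault and all initial conditions other than $R(0)$ are independent of $\mu$. Put
$$\varepsilon=1/\mu,\quad M=\Sigma^{-1},\quad \Phi(t)=C\exp(A_0t),\quad W(t)=\int_0^t\Phi^T\Phi\,d\tau .$$

Since $E(t)=\exp(A_0t)E(0)$ and $R^{-1}=\varepsilon I+E(0)^TWE(0)$, we have $E(0)RE(0)^T=(\varepsilon M+W)^{-1}$. Hence the error $e=\hat x_o-x=(e_I,z)$ satisfies
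$$\dot e=A_0e-Kz-C^T(\kappa v+f),\qquad e(0)=e_0,\tag{1}$$
where
$$K=\begin{bmatrix}K_I\\K_z\end{bmatrix}=\Lambda^{-1}C^T,\qquad \Lambda=\exp(-A_0^Tt)(\varepsilon M+W)\exp(-A_0t).$$
Filippov solutions exist [10]. They are unique in forward time, because $z\mapsto\operatorname{Sgn}(Pz)$ is monotone for the inner product defined by $P$.

Write $w=He_I-f$. The sliding patch is the set where $z=0$ and $\|w\|\le\kappa$.

**Definition 1.** The error *jumps to* $e^+$ if
$$\lim_{t\downarrow0}\limsup_{\mu\to\infty}\|e(t)-e^+\|=0.$$
*Sliding starts at* $T_\mu$ if there is $t_0>0$, independent of $\mu$, such that for all large $\mu$ the time $T_\mu<t_0$ is the smallest one with $z=0$ on $[T_\mu,t_0]$.

**Lemma 1.** If $z(T)=0$, then $z=0$, $\dot\alpha=0$, $\dot e_I=A_{11}e_I$ and $\kappa v=w$ for as long as
$$\|H\exp(A_{11}(t-T))e_I(T)-f(t)\|\le\kappa .$$
In particular, suppose that $z(T)=0$, $T\to0$ and $e(T)\to e^+$ as $\mu\to\infty$, with $\|He_I^+-f(0)\|<\kappa$. Then $z=0$ on $[T,t_0]$ for a fixed $t_0>0$, and the error jumps to $e^+$.

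**Proof.** The stated motion solves (1), and solutions are unique. The rest follows by continuity. $\square$

Below, $c$ and $c'$ denote positive constants independent of $\varepsilon$, $\|z\|_P^2=z^TPz$, and $X^+$ is the pseudoinverse of a matrix $X$.

## III. The Main Results

### A. Structure of the Initial Transient

Write
$$e(t)=\exp(A_0t)\theta(t)+b(t),\qquad b(t)=-\int_0^t\exp(A_0(t-\tau))C^T(\kappa v+f)\,d\tau .$$
Then $\dot\theta=-(\varepsilon M+W)^{-1}\Phi^Tz$, so $\frac{d}{dt}[(\varepsilon M+W)\theta]=-\Phi^TCb$. Integration gives the batch form
$$\varepsilon M(\theta(t)-e_0)+\int_0^t\Phi(\tau)^T\big(\Phi(\tau)\theta(t)+Cb(\tau)\big)d\tau=0.\tag{2}$$
Since $\Phi(\tau)=[\tau H+O(\tau^2),\ I+O(\tau)]$, the blocks of $\Lambda$ satisfy
$$\begin{aligned}
\Lambda_{11}&=\varepsilon M_{11}+\tfrac{t^3}{3}H^TH+O(\varepsilon t+t^4),\\
\Lambda_{12}&=-\tfrac{t^2}{2}H^T+O(\varepsilon+t^3),\qquad \Lambda_{22}=tI+O(\varepsilon+t^2).
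\end{aligned}\tag{3}$$
Define
$$\lambda=(C\Sigma C^T)^{-1}Ce_0,\qquad e^{(1)}=e_0-\Sigma C^T\lambda,\qquad w_0=He^{(1)}_I-f(0).$$
Thus $e^{(1)}$ is the $M$-orthogonal projection of $e_0$ onto $\ker C$. Put $\vartheta=\theta-e^{(1)}$, and note that $e-e^{(1)}=O(\|\vartheta\|+t)$.

**Lemma 2.** The following hold as $\varepsilon\to0$, uniformly over measurable $v$ with $\|v\|\le1$.

(a) For $0<t\le\varepsilon^{1/3}$, we have $\|\vartheta\|=O(\sqrt{\varepsilon/t}+\sqrt{t^3/\varepsilon})$ and
$$tz(t)=\varepsilon\lambda+\int_0^t\tau(w_0-\kappa v)\,d\tau+O\big((\varepsilon+t^2)(\|\vartheta\|+t)\big).\tag{4}$$

(b) If $z(T)=0$ and $T=O(\sqrt\varepsilon)$, then $\vartheta(T)\to0$.

(c) For fixed $s_0>0$, uniformly on $[s_0\sqrt\varepsilon,\varepsilon^{2/5}]$,
$$\tfrac{d}{dt}(tz)=t\,(w_0-\kappa v+o(1)).$$

**Proof.** Let
$$r(\tau)=\Phi(\tau)e^{(1)}+Cb(\tau)=\int_0^\tau(w_0-\kappa v)\,d\sigma+O(\tau^2).$$
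Then $z=\vartheta_z+r(t)+O(t\|\vartheta\|)$, where $\vartheta_z=C\vartheta$, and (2) becomes
$$(\varepsilon M+W)\vartheta=\varepsilon C^T\lambda-\int_0^t\Phi^Tr\,d\tau.\tag{5}$$
The two blocks of the right side are $O(t^3)$ and $O(\varepsilon+t^2)$.

We have $W\succeq0$ and $\vartheta^TW\vartheta\ge\frac t2\|\vartheta_z\|^2-c't^3\|\vartheta\|^2$. For $t^3\le\varepsilon$, multiplying (5) by $\vartheta^T$ therefore gives
$$c\,(\varepsilon\|\vartheta\|^2+t\|\vartheta_z\|^2)\le t^3\|\vartheta\|+(\varepsilon+t^2)\|\vartheta_z\|.\tag{6}$$
This yields the bound on $\vartheta$. The second block of (5) reads
$$t\vartheta_z=\varepsilon\lambda-\int_0^tr\,d\tau+O\big((\varepsilon+t^2)\|\vartheta\|+t^3\big),$$
and (4) follows.

In (b), $\vartheta_z=O(T)(1+\|\vartheta\|)$. Hence (6) gives $\|\vartheta\|^2=O(\sqrt\varepsilon)(1+\|\vartheta\|)$.

On the interval in (c), part (a) gives $w\to w_0$ and $z=O(t)$. By (3) and $\Lambda_{11}\succeq c\varepsilon I$,
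$$K_z^{-1}=\Lambda_{22}-\Lambda_{21}\Lambda_{11}^{-1}\Lambda_{12}=t(I+o(1)).$$
Substitute these estimates in $\frac{d}{dt}(tz)=(I-tK_z)z+t(w+A_{22}z-\kappa v)$. $\square$

**Theorem 1.** Let $\|w_0\|<\kappa$. Then the error jumps to $e^{(1)}$, and sliding starts at $T_\mu=O(\mu^{-1/2})$. This order is exact if $Ce_0\ne0$. If $P=I$, then
$$\lim_{\mu\to\infty}\mu T_\mu^2=\frac{2(\kappa\|\lambda\|+w_0^T\lambda)}{\kappa^2-\|w_0\|^2}.\tag{7}$$

**Proof.** Put $X=tz$. By (4), $X(\sqrt\varepsilon)=O(\varepsilon)$. By Lemma 2(c), $\frac d{dt}\|X\|_P\le-ct$ on $[\sqrt\varepsilon,\varepsilon^{2/5}]$ while $X\ne0$. So the first zero $T$ of $z$ is $O(\sqrt\varepsilon)$. Lemmas 2(b) and 1 give the jump and $T_\mu=T$.

At $T$, equation (4) gives $\varepsilon\lambda=O(T^2)+o(\varepsilon)$. Hence $T\ge c\sqrt\varepsilon$ if $\lambda\ne0$. If $\lambda=0$, then $T=0$.

Let $P=I$ and $\lambda\neq0$. We use the function $U=\kappa\|X\|+w_0^TX$ from the classical pursuit problem. For small fixed $s_0$, on $[s_0\sqrt\varepsilon,T)$,
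$$\dot U=(\kappa v+w_0)^T\dot X=-t(\kappa^2-\|w_0\|^2+o(1)).$$
By (4), $U(s_0\sqrt\varepsilon)=\varepsilon(\kappa\|\lambda\|+w_0^T\lambda+O(s_0^2)+o(1))$. Integrate up to $T$, let $\varepsilon\to0$, and then let $s_0\to0$. $\square$

Inside the patch, the bank therefore uses only the measured initial error $Ce_0$. Sliding stops the adaptation before any derivative of the output has been learned.

### B. Performance Outside the Patch: Several Outputs

The first derivative is learned on the time scale $t=\varepsilon^{1/3}s$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}H$, and put
$$\Gamma=HM_{11}^{-1}H^T,\qquad \mathcal K(s)=6s\Gamma(12I+s^3\Gamma)^{-1},$$
$$\mathcal J(\omega)=\big(e_I^{(1)}+M_{11}^{-1}H^T\Gamma^+(\omega-w_0),\ 0\big).$$
The *layer system* is
$$\frac{dZ}{ds}=\omega-\Big(\frac1sI+\frac s2\mathcal K\Big)Z-\kappa v,\qquad \frac{d\omega}{ds}=-\mathcal KZ,\qquad v\in\operatorname{Sgn}(PZ),\tag{8}$$
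with $Z(0+)=0$ and $\omega(0+)=w_0$. The results of this subsection also hold for $p=1$.

**Lemma 3.** System (8) has a unique solution. Locally uniformly in $s>0$,
$$\varepsilon^{-1/3}z(\varepsilon^{1/3}s)\to Z(s),\qquad e(\varepsilon^{1/3}s)\to\mathcal J(\omega(s)).$$
Moreover,
$$Z=\frac s2(\omega-\kappa\bar v),\qquad \bar v(s)=\frac2{s^2}\int_0^s\sigma v(\sigma)\,d\sigma.\tag{9}$$

**Proof.** By (3), scaling $\Lambda$ on both sides by $\operatorname{diag}(\varepsilon^{-1/2}I,\varepsilon^{-1/6}I)$ gives the positive definite limit
$$\begin{bmatrix}M_{11}+s^3H^TH/3&-s^2H^T/2\\-s^2H/2&sI\end{bmatrix}.$$
Inverting it, we obtain, locally uniformly,
$$\varepsilon^{2/3}K_I\to M_{11}^{-1}H^T\Gamma^+\mathcal K,\qquad \varepsilon^{1/3}K_z\to s^{-1}I+\tfrac s2\mathcal K .$$
Thus $(e_I,\varepsilon^{-1/3}z)$ solves a linear system in $s$ with convergent coefficients and bounded input.

For $s\le1$, Lemma 2(a) bounds the upper limits of $\varepsilon^{-1/3}\|z\|$ and $\|e_I-e_I^{(1)}\|$ by $cs$ and $cs^{3/2}$, respectively. Apply the Arzelà–Ascoli theorem, and use that $\operatorname{Sgn}$ has a closed graph and convex values. Every sequence $\varepsilon\to0$ then has a subsequence that converges as stated to a solution of (8).

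The terms $-Z/s$ and $-\kappa v$ are dissipative for the inner product $P$, and the other coefficients are bounded near $s=0$. Gronwall's inequality gives uniqueness, and hence convergence of the whole family. Finally, $\frac d{ds}(sZ-\frac{s^2}2\omega)=-\kappa sv$, which is (9). $\square$

Suppose now that $\|w_0\|>\kappa$. By (9), $Z\neq0$ for small $s>0$. Let $s^*\in(0,\infty]$ be its first positive zero. If $s^*<\infty$, then $\omega(s^*)=\kappa\bar v(s^*)$ has norm at most $\kappa$, so the solution is at rest from then on. Define
$$\mathcal E=\{d+\kappa Pd/\|Pd\|:\ d\text{ is an eigenvector of }\Gamma\}.$$
This set has measure zero unless $\Gamma$ is a multiple of the identity.

**Lemma 4.** Let $\|w_0\|>\kappa$ and $P\Pi=\Pi P$.

(a) $Z/s\to0$ and $\omega\to\omega_\infty$, with $\|\omega_\infty\|\le\kappa$. If $\|\omega_\infty\|<\kappa$, then $s^*<\infty$.

(b) If $H$ has full row rank and $w_0\notin\mathcal E$, then $\|\omega_\infty\|<\kappa$.

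(c) If $P=I$, then $\|\omega_\infty\|\ge\kappa/\sqrt p$.

**Proof.** (a) Put $\zeta=Z/s$, and let primes denote derivatives in $\ell=\log s$. Since $s^2\mathcal K=6\Pi+O(s^{-3})$,
$$\begin{aligned}
\zeta'&=-(2I+3\Pi)\zeta+\omega-\kappa v+O(s^{-3}\|\zeta\|),\\
\omega'&=-6\Pi\zeta+O(s^{-3}\|\zeta\|).
\end{aligned}\tag{10}$$
For $\omega_c\in w_0+\operatorname{range}H$, let
$$V=\tfrac12\|\omega-\omega_c\|_P^2+3\|\zeta\|_P^2 .$$
We have $\omega-\omega_c\in\operatorname{range}H$, and $P\Pi=\Pi P\succeq0$. So the cross terms cancel, and for $s\ge1$,
$$V'\le-6(\kappa\|P\zeta\|-\omega_c^TP\zeta)+c's^{-3}V.\tag{11}$$

Take $\omega_c=-f(0)$, whose norm is less than $\kappa$. Then $V$ is bounded and $\int^\infty\|\zeta\|\,d\ell<\infty$. Hence $\omega$ converges. Also $\zeta\to0$, because $\zeta'$ is bounded. Integrating the first equation of (10) over unit intervals gives $\|\omega_\infty\|\le\kappa$. If this inequality is strict, then eventually $(\|\zeta\|_P)'\le-c$ while $\zeta\ne0$, so $s^*<\infty$.

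(b) Here $\Pi=I$. Suppose that $\omega_\infty=\kappa a$ with $\|a\|=1$. Put
$$g=a^T\omega-\kappa,\qquad \Psi(s)=\kappa\int_0^s\sigma(1-a^Tv)\,d\sigma .$$
By (9), $a^TZ=sg/2+\Psi/s$. Together with $\mathcal K=6s^{-2}I+O(s^{-5})$ and $Z=O(s)$, this gives
$$\tfrac d{ds}(s^3g)=-6\Psi+O(1/s).$$
The function $\Psi$ is nonnegative and nondecreasing. If $\Psi\not\equiv0$, it follows that $g<0$ for all large $s$. We show that this is impossible.

Let $Q(\ell)=\int_\ell^\infty\|P\zeta\|\,d\ell$. By (10), $\|\omega-\omega_\infty\|\le c'Q$, so $g<0$ forces $Q>0$. Inequality (11) with $\omega_c=\kappa a$ gives
$$\int_\ell^\infty(\|P\zeta\|-a^TP\zeta)\,d\ell\le c'V(\ell)=O(Q^2+Q'^2).$$
For unit vectors $v$, Young's inequality gives $a^TP^{-1}v\ge c-c'\|v-a\|^2$, and $\|v-a\|^2=2(1-a^Tv)$. Therefore
$$a^T\zeta\ge c\|P\zeta\|-2c'(\|P\zeta\|-a^TP\zeta).$$
For large $\ell$ we obtain
$$0>g=\int_\ell^\infty\big(6a^T\zeta+O(s^{-3}\|\zeta\|)\big)d\ell\ge cQ-c'(Q^2+Q'^2).$$
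Since $Q\to0$ and $Q'\le0$, this implies $(\sqrt Q)'\le-c$, which contradicts $Q>0$.

Hence $\Psi\equiv0$, that is, $v=a$ almost everywhere. With $d=w_0-\kappa a\neq0$, equations (8) and (9) give
$$Z=\tfrac s2(I+s^3\Gamma/12)^{-1}d .$$
The vector $PZ$ is a positive multiple of $a$ for all $s$. So $d$ is an eigenvector of $\Gamma$ and $a=Pd/\|Pd\|$, which means that $w_0\in\mathcal E$.

(c) By (a), we may assume $s^*<\infty$. Choose an orthonormal eigenbasis of $\Gamma$ in which $w_0$ has nonnegative coordinates. If $\omega_i(0)=0$, then $Z_i=\omega_i=0$ by reflection symmetry and uniqueness.

Otherwise, as long as $\omega_i>0$, we have $dZ_i/ds>0$ whenever $Z_i\le0$. Hence $Z_i\ge0$ and $v_i\ge0$. Then (9) gives $Z_i\le s\omega_i/2$, so $d\omega_i/ds\ge-\frac s2\mathcal K_{ii}\omega_i$, and $\omega_i$ remains positive.

Thus, on $(0,s^*)$, $v$ is a unit vector in the nonnegative orthant. Its coordinates sum to at least $1$, and so do those of $\bar v(s^*)=\omega_\infty/\kappa$. $\square$

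**Theorem 2.** Let $\|w_0\|>\kappa$ and $P\Pi=\Pi P$. The latter condition is automatic if $P=I$ or if $H$ has full row rank.

(i) If $\|\omega_\infty\|<\kappa$, then the error jumps to $\mathcal J(\omega_\infty)$, and sliding starts at $T_\mu\sim s^*\mu^{-1/3}$. In particular, this holds whenever $H$ has full row rank and $w_0\notin\mathcal E$.

(ii) If $H$ has full column rank, the error jumps to $\mathcal J(\omega_\infty)$ also when $\|\omega_\infty\|=\kappa$.

**Proof.** (i) Put $Z_\varepsilon=\varepsilon^{-1/3}z$. On $[s^*,s^*+1]$, Lemma 3 gives $Z_\varepsilon\to0$, $e\to\mathcal J(\omega_\infty)$ and $w\to\omega_\infty$ uniformly. So $\frac d{ds}\|Z_\varepsilon\|_P\le-c$ there while $Z_\varepsilon\ne0$. Hence $Z_\varepsilon$ vanishes at $s^*+o(1)$, and Lemma 1 applies. Since $Z\ne0$ on $(0,s^*)$, we have $\liminf\varepsilon^{-1/3}T_\mu\ge s^*$.

(ii) Put $\varrho=t+\varepsilon/t^3$. Since $H$ is injective, (3) gives, for small $\varrho$,
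$$t^2HK_I=6\Pi+O(\varrho),\qquad tK_z=I+3\Pi+O(\varrho).$$
Set $\zeta=z/t$ and $\omega=He_I-f(0)$, and define $V$ as above with $\omega_c=\omega_\infty$. Injectivity gives $\|e-\mathcal J(\omega_\infty)\|=O(\sqrt V)$ for $t\le1$.

In the time $\log t$, the pair $(\zeta,\omega)$ satisfies (10), with the error terms replaced by $O(\varrho(1+\sqrt V))$. As $\|\omega_\infty\|\le\kappa$, the calculation leading to (11) yields $t\dot V\le c\varrho(1+V)$. For large $S$ and small $t\ge S\varepsilon^{1/3}$, therefore,
$$1+V(t)\le\big(1+V(S\varepsilon^{1/3})\big)\exp\big(c(t+S^{-3})\big).$$
By Lemmas 3 and 4(a), $V(S\varepsilon^{1/3})$ tends to zero when first $\varepsilon\to0$ and then $S\to\infty$. Finally, let $t\to0$. $\square$

### C. Performance Outside the Patch: One Output

For $p=1$, every $w_0$ outside the patch belongs to $\mathcal E$, and higher derivatives come into play. Assume that $(A,C)$ is observable and $f\in C^{n-1}$. After reversing the signs of $e$, $f$ and $v$ if necessary, assume $w_0>\kappa$.

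Let $\psi(\tau;\theta)$ be the output error of (1) with $K=0$, $v\equiv1$ and initial error $\theta$. Put $h_j(\theta)=\psi^{(j)}(0;\theta)/j!$. For $0\le k\le n$, define
$$e^{(k)}=\text{the }M\text{-nearest point to }e_0\text{ in }\{h_0=\dots=h_{k-1}=0\},\qquad a_k=h_k(e^{(k)}).$$
This agrees with the earlier definition of $e^{(1)}$, and $a_1=w_0-\kappa>0$. Let $\mathcal O$ have rows $CA_0^j/j!$ for $0\le j<n$, and write
$$\mathcal O\Sigma\mathcal O^T=L\operatorname{diag}(\gamma_0,\dots,\gamma_{n-1})L^T,$$
with $L$ unit lower triangular.

**Theorem 3.** Under these assumptions, the following hold.

(i) If $a_1,\dots,a_{m-1}>0>a_m$ for some $2\le m\le n$, then the error jumps to $e^{(m)}$. Sliding starts at a time $T_\mu$ satisfying
$$\lim_{\mu\to\infty}\mu T_\mu^{2m}=\frac m2\binom{2m}{m}^2\frac{a_{m-1}}{\gamma_{m-1}|a_m|}.\tag{12}$$

(ii) If $a_1,\dots,a_n>0$, then the error jumps to $e^{(n)}$. There are $c,t_0>0$ such that $z>0$ on $[c\mu^{-1/2},t_0]$ for all large $\mu$.

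In both cases $He_I^+-f(0)=\kappa$, so the jump ends on the boundary of the patch.

**Proof.** *Step 1: reduction to a linear problem.* Let $d_0,\dots,d_{n-1}$ be the columns of $\mathcal O^{-1}L$, and put $\phi_j=\Phi d_j$. Then $d_i^TMd_j=\delta_{ij}/\gamma_j$ and $\phi_j(\tau)=\tau^j+O(\tau^{j+1})$. Consequently,
$$e^{(k)}=e^{(n)}+\sum_{j=k}^{n-1}a_jd_j .$$

By (4), Lemma 2(c) and $w_0>\kappa$, we have $z>0$ on $[t_1,\varepsilon^{2/5}]$, where $t_1=c\sqrt\varepsilon$ for a suitable $c$. Let $T\le\infty$ be the first zero of $z$ after $t_1$.

Since $v=1$ on $[t_1,T)$, we can write, up to time $T$,
$$b(\tau)=b_1(\tau)+\exp(A_0\tau)\bar\theta+\chi(\tau).$$
Here $b_1$ is the value of $b$ for $v\equiv1$, the vector $\bar\theta=\kappa\int_0^{t_1}\exp(-A_0\sigma)C^T(1-v)\,d\sigma$ is $O(\sqrt\varepsilon)$, and $\chi=O(\sqrt\varepsilon)$ is supported in $[0,t_1]$. Put
$$\theta(t)+\bar\theta=e^{(n)}+\sum_j\beta_j(t)d_j,\qquad r_t(\tau)=\psi(\tau;e^{(n)})+\sum_j\beta_j(t)\phi_j(\tau).$$
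For $t\in[t_1,T]$, we have $z(t)=r_t(t)$. Multiplying (2) by $d_j^T$ gives
$$\frac\varepsilon{\gamma_j}(\beta_j-\tilde a_j)+\int_0^t\phi_jr_t\,d\tau=0,\qquad 0\le j<n,\tag{13}$$
where
$$\tilde a_j=a_j+\gamma_jd_j^TM\bar\theta-\frac{\gamma_j}\varepsilon\int_0^{t_1}\phi_jC\chi\,d\tau .$$
Thus $\tilde a_0=O(1)$, and $\tilde a_j\to a_j$ for $j\ge1$. We use (13) to define $\beta(t)$ and $r_t$ for all $t\ge t_1$. Then $T$ is the first zero of the continuous function $r_t(t)$.

*Step 2: a two-term expansion.* Define
$$I_1=[\varepsilon^{2/5},\varepsilon^{1/3}],\qquad I_k=[\varepsilon^{1/(2k-1)},\varepsilon^{1/(2k+1)}]\ \ (1<k<n),\qquad I_n=[\varepsilon^{1/(2n-1)},\infty).$$
Fix $k$ and take any sequence $(\varepsilon,t)\to(0,0)$ with $t\in I_k$. Put
$$\Delta=\varepsilon t^{-k}+t^k,\qquad U_-=\frac{\varepsilon\tilde a_{k-1}}{\gamma_{k-1}t^k},\qquad U_+=a_kt^k,\qquad \eta_j=\frac{\varepsilon}{\gamma_jt^{2j+1}},$$
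with $\eta_n=\infty$. Let $\pi_j$ be the monic Legendre polynomial on $[0,1]$. Recall that
$$\pi_j(1)=\binom{2j}{j}^{-1},\qquad \nu_j:=\int_0^1\pi_j^2=\frac{\pi_j(1)^2}{2j+1}.$$
We claim that, in $C^n[0,1]$,
$$r_t(t\sigma)=\frac{U_-}{\eta_{k-1}+\nu_{k-1}}\,\pi_{k-1}(\sigma)+\frac{U_+}{1+\nu_k/\eta_k}\,\pi_k(\sigma)+o(\Delta).\tag{14}$$

Set $Y_j=t^j\beta_j$ for $j<k$, and $Y_j=t^j(\beta_j-\tilde a_j)$ for $k\le j<n$. The functions $\phi_j^t(\sigma)=t^{-j}\phi_j(t\sigma)$ tend to $\sigma^j$ in $C^n[0,1]$. In that space,
$$r_t(t\sigma)=\sum_jY_j\phi^t_j(\sigma)+U_+\sigma^k+o(t^k).$$
Division of (13) by $t^{j+1}$ gives
$$\eta_jY_j+\int_0^1\phi_j^t(\sigma)\,r_t(t\sigma)\,d\sigma=\begin{cases}o(\Delta),&j<k-1,\\U_-,&j=k-1,\\0,&j\ge k.\end{cases}\tag{15}$$
The Gram matrix of the $\phi_j^t$ tends to the positive definite Hilbert matrix, and $\eta_j\ge0$. Hence
$$Y_j=O(\Delta),\qquad \eta_jY_j=O(\Delta).\tag{16}$$

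For $j>k$ we have $\eta_j\to\infty$, so $Y_j=o(\Delta)$. For $j<k-1$ we have $\eta_j\to0$, so $r_t(t\,\cdot)$ is orthogonal to $\sigma^j$ up to $o(\Delta)$. It follows that
$$r_t(t\,\cdot)=c_-\pi_{k-1}+c_+\pi_k+o(\Delta),\qquad c_\pm=O(\Delta).$$
Use $\pi_k=\sigma^k-\frac k2\sigma^{k-1}+\cdots$ and the boundedness of $\eta_{k-1}$. Equation $k-1$ of (15) becomes
$$(\eta_{k-1}+\nu_{k-1})c_--\tfrac k2\eta_{k-1}c_+=U_-+o(\Delta).\tag{17}$$
Passing to subsequences, it suffices to consider two cases.

- If $\eta_k\to\infty$ or $k=n$, then $c_+=U_++o(\Delta)$. Since $\eta_{k-1}U_+=O(\varepsilon t^{1-k})=o(\Delta)$, equation (17) gives (14).
- If $\eta_k$ is bounded, then $\eta_{k-1}\to0$ and $U_-=O(t^{k+1})=o(\Delta)$. So $c_-=o(\Delta)$ by (17). Equation $k$ of (15) becomes $\eta_k(c_+-U_+)+\nu_kc_+=o(\Delta)$, which again gives (14).

*Step 3: the first zero.* On $I_k$, the number $\eta_{k-1}$ is bounded above and $\eta_k$ is bounded away from zero. By (14), $r_t(t)$ is therefore eventually positive along every sequence as above, provided $a_{k-1}>0$ and $a_k>0$. For $k=1$, the condition $a_1>0$ suffices, since $U_-=o(t)$ on $I_1$.

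In case (ii), this gives $t_0>0$ such that $T>t_0$ for small $\varepsilon$. The bound (16) is uniform for small $t$, so $\beta_j=O(\varepsilon t^{1-2n}+t)$ on $I_n\cap(0,t_0]$. The error thus jumps to $e^{(n)}$.

In case (i), there is no zero in $I_1,\dots,I_{m-1}$ for small $\varepsilon$. On $I_m$, write $t=s\varepsilon^{1/(2m)}$. If $s\to0$, then $U_+=o(U_-)$, and $r_t(t)>0$ eventually. If $s\to s_0\in(0,\infty)$, then $\eta_{m-1}\to0$ and $\eta_m\to\infty$, so
$$t^{-m}r_t(t)\to\frac{a_{m-1}\pi_{m-1}(1)}{\gamma_{m-1}\nu_{m-1}s_0^{2m}}+a_m\pi_m(1).$$
This limit changes sign exactly once as $s_0$ increases, from positive to negative. Since $\pi_{m-1}(1)/\nu_{m-1}=\frac m2\binom{2m}m$, the time $T$ satisfies (12).

By (16), $\beta_j(T)=O(T^{m-j})$ for $j<m$, and $\beta_j(T)-\tilde a_j=O(T^{j+1-m})$ for $j\ge m$. Hence $e(T)\to e^{(m)}$, and $r_T\to\psi(\cdot\,;e^{(m)})$ in $C^n$ on bounded intervals.

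*Step 4: persistence of sliding in case (i).* The limit lies on the boundary of the patch, so we must check the first condition of Lemma 1 directly. By (14) and $r_T(T)=0$,
$$r_T(T\sigma)=T^m(a_m\varpi(\sigma)+o(1))\ \text{ in }C^n[0,1],\qquad \varpi=\pi_m-\frac{\pi_m(1)}{\pi_{m-1}(1)}\pi_{m-1}.$$
The Radau polynomial $\varpi$ is monic, vanishes at $1$, and is orthogonal to all polynomials of degree at most $m-2$. Its other $m-1$ roots therefore lie in $(0,1)$. Hence $\varpi^{(j)}(1)>0$ for $1\le j\le m$.

The trajectory with $K=0$ and $v\equiv1$ that generates $r_T$ passes through $e(T)$ at time $T$. Since $A_0$ is block triangular,
$$g(\tau):=H\exp(A_{11}(\tau-T))e_I(T)-f(\tau)-\kappa=\dot r_T(\tau)-A_{22}r_T(\tau).$$
It follows that
$$g^{(j)}(T)=T^{m-1-j}\big(a_m\varpi^{(j+1)}(1)+o(1)\big)<0,\qquad 0\le j\le m-1.$$
Moreover, $g^{(m-1)}$ converges locally uniformly to a continuous function whose value at $0$ is $m!\,a_m<0$. By Taylor's formula, $g<0$ on $[T,t_0]$ for a fixed $t_0>0$.

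Also, $g$ converges locally uniformly to a continuous function vanishing at $0$. So $g>-2\kappa$ on $[T,t_0]$ after decreasing $t_0$. Lemma 1 now gives $T_\mu=T$ and the jump to $e^{(m)}$. The last assertion of the theorem follows from $h_0(e^+)=h_1(e^+)=0$. $\square$

The numbers $a_0,\dots,a_{n-1}$ are affine coordinates of $e_0$, while $a_n$ does not depend on $e_0$. If $f$ is constant, apply the characteristic polynomial of $A_0$, as a differential operator, to $\psi(\cdot\,;e^{(n)})$ at $\tau=0$. This gives
$$n!\,a_n=-(\kappa+f)\det(-A_{11})<0.$$
So for a constant fault, case (i) covers almost every initial error with $w_0>\kappa$. Each exponent $1/4,1/6,\dots,1/(2n)$ occurs on an open set of initial errors.

### D. Fault Reconstruction

During sliding, the equivalent injection gives the estimate $\hat\xi=-\kappa D_2^+v$ [3].

**Corollary 1.** In the situations of Theorems 1, 2(i) and 3(i), for $0<t\le t_0$,
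$$\lim_{\mu\to\infty}\big(\hat\xi(t)-\xi(t)\big)=-D_2^+H\exp(A_{11}t)\,e_I^+.$$
In Theorem 3(i), the magnitude of the limiting estimate tends to $\rho$ as $t\downarrow0$, whatever the true fault is. If $P=I$, every jump in Theorems 1–3 satisfies
$$\min\{\|w_0\|,\kappa/\sqrt p\}\le\|He_I^+-f(0)\|\le\kappa.$$

**Proof.** By Lemma 1, $\hat\xi=-D_2^+(He_I-D_2\xi)$ and $\dot e_I=A_{11}e_I$ during sliding. The quantity $He_I^+-f(0)$ equals $w_0$, $\omega_\infty$ and $\kappa$ in Theorems 1, 2 and 3, respectively. Apply Lemma 4(a) and (c). $\square$

In practice the injection is often smoothed. For a fixed smoothing parameter, the jump is different.

**Theorem 4.** Let $H$ be square and invertible, and let $v=Pz/(\|Pz\|+\delta)$ with $\delta>0$ fixed. Then, for every $e_0$, the error jumps to $(H^{-1}f(0),0)$.

**Proof.** Lemma 2 uses only $\|v\|\le1$. In the proof of Lemma 3, $z=O(\varepsilon^{1/3})$ now implies $v\to0$. The layer system is thus (8) with $\kappa=0$. Its solution is $\omega=(I+s^3\Gamma/12)^{-1}w_0$ and $Z=s\omega/2$, so $\omega\to0$ and $Z/s\to0$. Since $\Pi=I$ and $z^TPv\ge0$, the proof of Theorem 2(ii) applies with $\omega_\infty=0$. $\square$

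Thus the smoothed bank forgets the initial error, but absorbs the initial fault into the state estimate.

## IV. Illustrative Examples

The values below are evaluations of the formulas above, not simulations.

Consider the Matsumoto–Chua–Kobayashi circuit with the five observers of [1]. There $P=I$, $\kappa=10$, $\xi(0)=0.06$, and $H$ is invertible. In the original coordinates,
$$e_0=(0.7,-0.2,0,0.2),\qquad C\Sigma C^T=\begin{bmatrix}4&-4\\-4&8\end{bmatrix},\qquad \lambda=(0.35,0.175),$$
$$e^{(1)}=(0,0.5,-0.7,-0.5),\qquad w_0=(-0.44,-0.7).$$
With the discontinuous injection, Theorem 1 applies and gives $T_\mu\sim0.2706\,\mu^{-1/2}$. The jump *increases* the Euclidean error from $0.755$ to $0.995$, and the limiting fault estimate starts at $-0.44$.

The simulations in [1] use the smoothed injection. For that injection, Theorem 4 gives the jump $(0,0.06,-0.028,-0.06)$, of norm $0.089$. So in this example, the improvement of the initial error at infinite gain depends on the smoothing.

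For a single output, take $n=2$, $A_{11}=-1$, $H=1$, $\Sigma=I$, $f=0$ and $e_0=(w_0,0)$ with $w_0>\kappa$. Then $\gamma_1=1$, $a_1=w_0-\kappa$ and $a_2=-\kappa/2$. By Theorem 3, the error jumps to $(\kappa,0)$ and
$$T_\mu\sim\left(\frac{72(w_0-\kappa)}{\kappa\mu}\right)^{1/4}.$$
Although there is no fault, the limiting estimate has magnitude $\rho\exp(-t)$.

## V. Conclusions

In the cases treated, an infinitely fast bank of SMOs acts as a reset into the sliding patch. When sliding follows, the weights freeze and the motion is that of a conventional SMO. The sliding time has exponent $1/2$ inside the patch. Outside it, the exponent is generically $1/3$ for several outputs with full row rank coupling, and $1/(2m)$ for a single-output cascade of depth $m$.

For $P=I$ and a smooth fault, Theorems 1–3 determine the jump for generic data in all dimensions. They leave open the case $\|w_0\|=\kappa$, cascades that reach a zero coefficient $a_k$, and, outside the patch, the case $P\Pi\ne\Pi P$. For several outputs with $\|\omega_\infty\|=\kappa$, they give the jump only when $H$ has full column rank, and they do not give the sliding time.
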